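# Asymptotically Exact Competitive Ratios for Virtual Machine Allocation with Bounded Prediction Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifetime predictions help a cloud allocator keep fewer machines running. We study how much they can help in the model of Barbalho et al. (2023). There, a lifetime is at most $\alpha$ times its prediction, a prediction is at most $\beta$ times the expected lifetime, and lifetimes differ by a factor of at most $\mu$. Their algorithm is $O(\alpha\beta\log(\alpha\beta\mu))$-competitive. We determine the optimal ratio, including its leading constant, when $\alpha$ is known, $\mu\to\infty$ and $\alpha\beta=o(\ln\mu/(\ln\ln\mu)^2)$. It is $(1+o(1))\sqrt{\alpha\beta\ln\mu}$ for deterministic algorithms, and $(1+o(1))\sqrt{\frac12\alpha\beta\ln\mu}$ for randomized algorithms against an oblivious adversary. To our knowledge, both constants are new even for perfect predictions. We also give a parameter-free algorithm with ratio $O(\alpha\beta+\sqrt{\alpha\beta\log\mu})$, and prove that randomization cannot improve this order for any $\alpha\beta\le\mu$.

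## 1 Introduction

A cloud provider pays for a machine for as long as some Virtual Machine (VM) runs on it. One long-lived VM in the wrong place can therefore keep an almost empty machine on, and allocators use predicted lifetimes to avoid such placements.

Algorithmically, this is dynamic bin packing with noisy durations. Write $\kappa=\alpha\beta$ for the total prediction error. Barbalho et al. (2023) proved the ratio $O(\kappa\log(\kappa\mu))$. For exact predictions, the optimal deterministic ratio is $\Theta(\sqrt{\log\mu})$ (Azar & Vainstein, 2019). Liu & Tang (2024) extended this to errors that are bounded in both directions in every scenario. In our notation, their tight deterministic bound is $\Theta(\min\{\kappa+\sqrt{\kappa\log\mu},\mu\})$. These results leave open the leading constant and the value of randomization.

In this paper, we settle both for fixed and for slowly growing errors. If $\alpha$ is known, $\mu\to\infty$ and $\kappa=o(\ln\mu/(\ln\ln\mu)^2)$, then the optimal ratios are

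$$(1+o(1))\sqrt{\kappa\ln\mu}\quad\text{(deterministic)},\qquad (1+o(1))\sqrt{\tfrac12\kappa\ln\mu}\quad\text{(randomized)}.$$

In this range, our randomized algorithm beats every deterministic algorithm by a factor tending to $\sqrt2$.

We first give a simple parameter-free algorithm (§3.1). We then design the Hosting algorithm, in which a machine opened for long VMs lends nearly all its capacity to much shorter ones (§3.2). Matching lower bounds appear in §3.3, and all proofs are in the appendices.

## 2 Background and motivation

### 2.1 Why a square root appears

The following informal example is based on the adversary of Azar & Vainstein (2019).

**Example 1.** *Suppose that predictions are exact, and let $n=\ln\mu$. A burst is a sequence of tiny VMs that arrive together in increasing order of lifetime, with total size $\rho$ per unit of log-lifetime. A full burst has size $\rho n$, so it forces a new machine whenever fewer than $\rho n$ are active. The adversary stops at the VM that opens this machine. If that VM has lifetime $r$, the algorithm pays $r$ for a burst of volume only about $\rho r$. The two losses, $\rho n$ and $1/\rho$, balance at $\sqrt n$.*

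### 2.2 What an optimal algorithm must do

The usual response keeps about $\rho n$ shared machines and opens dedicated ones when these overflow. It pays the sum of the two losses. To pay only once, we let the dedicated machines of long VMs serve as the shared machines of short VMs. Each active machine then makes further machines harder to force, so the volume that the adversary needs grows quadratically in their number.

Randomization hides the point at which a burst will open a machine. We show that this halves the shared capacity needed, which saves a factor $\sqrt2$ in the ratio.

## 3 Basic algorithms

### 3.1 A parameter-free allocation algorithm

**Model.** VM $j$ arrives at time $a_j$ with a size $s_j\in[0,1]$ and a prediction $\hat\ell_j$. It runs during $[a_j,a_j+L_j)$, where the random lifetime $L_j>0$ is revealed on departure. Each VM must be placed immediately and permanently on a machine of capacity 1. Simultaneous arrivals are presented one at a time. A machine is *active* while it runs a VM, and the cost is the total active time of all machines. OPT is the least cost achievable in hindsight.

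The finite input and the distribution of the lifetimes are fixed in advance, and lifetimes are independent of the algorithm's coins. We use the condition of Barbalho et al. (2023).

**Assumption 1.** *For some $\alpha,\beta\ge1$, every VM satisfies $L_j\le\alpha\hat\ell_j$ almost surely, and $\hat\ell_j\le\beta\,\mathbb EL_j$.*

The *competitive ratio* is the supremum of $\mathbb E\,\mathrm{cost}/\mathbb E\,\mathrm{OPT}$ over instances that satisfy Assumption 1 and have $L_j/L_{j'}\le\mu$ almost surely. Barbalho et al. also take the $L_j$ to be mutually independent. Our results hold with or without that requirement.

Define the *padded lifetime* $p_j=\alpha\hat\ell_j$, and let $d_j=a_j+p_j$ and $I_j=[a_j,d_j)$. Let $V=\sum_js_jp_j$ be the *padded volume*. Let $S$ be the *span*, the total time during which some VM actually runs. We have $\mathrm{OPT}\ge\max\{S,\sum_js_jL_j\}$ and $p_j/\kappa\le\mathbb EL_j\le p_j$. Hence

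$$V\le\kappa\,\mathbb E\mathrm{OPT},\qquad \mathbb ES\le\mathbb E\mathrm{OPT},\qquad p_j/p_{j'}\le\kappa\mu.\tag{1}$$

**Algorithm.** *Next-Fit with capacity $\eta$* keeps one current machine. If a new VM and the running VMs that the rule placed there have total size above $\eta$, the machine is *retired* and a fresh one becomes current. The VM then goes on the current machine.

> **Algorithm 1**
>
> 1. Give VM $j$ the class $\lfloor\log_2(\hat\ell_j/\hat\ell_1)\rfloor$. Moving away from zero, cut the nonnegative classes into groups of $1,2,4,\dots$ classes, and do the same for the negative classes.
> 2. Build a complete binary tree on each group. A node of height $g\ge1$ owns one machine, on which it reserves capacity $2^{-g}$ for each class below it.
> 3. A VM walks from the root toward its class and takes the first reservation of its class in which it fits. Each leaf packs the VMs that reach it by Next-Fit with capacity 1.

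**Theorem 1.** *Under Assumption 1, Algorithm 1 has competitive ratio $O(\kappa+\sqrt{\kappa\log\mu})$.*

The algorithm uses none of $\alpha,\beta,\mu$. The theorem carries the order found by Liu & Tang (2024) for $\kappa\le\mu$ over to Assumption 1. We need it mainly as a fallback inside the next algorithm. The proof is in Appendix A.

### 3.2 The Hosting algorithm

The Hosting algorithm is given $\alpha$ and an accuracy $\varepsilon\in(0,1/10]$. Put
$$h=\lceil\varepsilon^{-4}\rceil,\qquad R=2^h,\qquad \Delta=\ln R.$$
Let $\gamma=1$ in the deterministic version and $\gamma=\frac12$ in the randomized version. There are four ingredients.

**1. Windows and segments.** VM $j$ belongs to *window* $\lfloor\log_R(p_j/p_1)\rfloor$. Moving away from zero, cut the nonnegative windows into *segments* of $1,8,27,\dots$ windows, and do the same for the negative windows.

Segments use separate machines, so we describe a single one. Renumber its windows $1,\dots,M$. Window $w$ holds the padded lifetimes in $[\ell_w,\ell_{w+1})$, where $\ell_w=\ell_1R^{w-1}$ for every integer $w$. Each window has a multiplier $U_w$. In the deterministic version $U_w=1$. In the randomized version the $U_w$ are independent and uniform on $[0,2]$.

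**2. Residents and guests.** A *resident* runs on its own window's machine, while a *guest* uses borrowed capacity. Given a share $c>0$ of such capacity, the following rule assigns the labels.

> **Algorithm 2** Split$(c,U)$
>
> Let $B=\dfrac{\gamma(1+\varepsilon)(\Delta+2)}{(1-2\varepsilon)c}$ and $y_0=-\infty$. Number the VMs received by this copy $1,2,\dots$
>
> On receiving VM $j$, set $y_j=\max\{y_{j-1},a_j\}+UB\,s_jp_j$. Label $j$ a resident if either test holds, and a guest otherwise.
>
> (R1) The VMs $i\le j$ with $d_i+p_i/\varepsilon\ge d_j$ have total size at least $\varepsilon c$.
>
> (R2) $d_j\le y_j$.

**3. Shares and hosts.** Window $w$ has a current machine $H_w$, managed by Next-Fit with capacity $\varepsilon$. The remaining capacity $1-\varepsilon$ is for guests. There is also one machine $H_0$ that takes only guests.

Let $z_w=1$ while some resident $j$ of window $w$ has arrived and time $d_j$ has not been reached. Otherwise let $z_w=0$. At equal times, such expirations are processed before arrivals. Set
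$$W=\lceil\varepsilon M\rceil,\qquad G=1+\lceil2\log_2M\rceil,\qquad \varphi(u)=\frac{2(W-u)^+}{W^2}.$$
Let $\bar c=\varepsilon$ in the deterministic version, and $\bar c=\varepsilon/(5h\ln(M+1))$ in the randomized version. The current *share* of window $w$ is
$$c_w=\min\Big\{\bar c,\ \frac{\bar c}{M}+(1-3\varepsilon)\sum_{v\ge w+G}\varphi(v-w)z_v\Big\}.\tag{2}$$

To choose *hosts*, list $H_0$ and then the $H_v$ with $z_v=1$ in decreasing order of $v$. Assign the windows $M,M-1,\dots,1$ to this list in order. Move to the next entry whenever the shares assigned to the present entry would exceed $1-2\varepsilon$.

**4. Pauses and epochs.** A change of $z_v$ is a *switch*. A switch of $z_v$ at time $t$ *pauses* every window $w\le v-G$ until time $t+\ell_{v-G+1}$. It also starts a new *epoch* for each of these windows. Every epoch of $w$ has a fresh copy of Split$(c_w,U_w)$.

> **Algorithm 3** Hosting
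>
> For each incoming VM $j$, in window $w$:
>
> 1. If $s_j>\varepsilon$, give $j$ a machine of its own.
> 2. Otherwise, if $w$ is paused, place $j$ on $H_w$ by Next-Fit, without labeling it.
> 3. Otherwise, pass $j$ to the current copy of Split.
>    - Place a resident on $H_w$ by Next-Fit.
>    - Place a guest on the host of $w$, unless the guests running there would then exceed size $1-\varepsilon$. In that case *reject* it to the segment's copy of Algorithm 1.

**Theorem 2 (main theorem).** *For every $\delta>0$ there are $\varepsilon$ and $C_\delta$ such that, for all $\alpha,\beta,\mu$ and under Assumption 1, Hosting has competitive ratio at most*
$$(1+\delta)\sqrt{\kappa\ln\mu}+C_\delta\,\kappa$$
*in its deterministic version, and at most*
$$(1+\delta)\sqrt{\tfrac12\kappa\ln\mu}+C_\delta\,\kappa\ln\ln(16\kappa\mu)$$
*in its randomized version. The algorithm uses $\alpha$, but not $\beta$ or $\mu$.*

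The proof is in Appendix B.

### 3.3 Optimality

**Theorem 3.** *The following bounds hold even if the algorithm knows $\alpha,\beta,\mu$ and all lifetimes are deterministic.*

1. *For every $\delta>0$ there is $c_\delta>0$ such that, if $\kappa\le c_\delta\ln\mu$, every randomized algorithm has ratio at least $(1-\delta)\sqrt{\frac12\kappa\ln\mu}$.*
2. *If $\mu\to\infty$ and $\kappa=o(\ln\mu/(\ln\ln\mu)^2)$, every deterministic algorithm has ratio at least $(1-o(1))\sqrt{\kappa\ln\mu}$.*
3. *For all $1\le\kappa\le\mu$, every randomized algorithm has ratio $\Omega(\kappa+\sqrt{\kappa\log\mu})$.*

In the range of part 2, both additive terms in Theorem 2 are $o(\sqrt{\kappa\ln\mu})$ for each fixed $\delta$. This gives the two exact ratios stated in the introduction. The proof is in Appendix C.

## 4 Related Work

**Dynamic bin packing.** Without lifetime information, the optimal ratio is linear in $\mu$ (Li et al., 2014). For exact lifetimes, Ren & Tang (2016) classify items by duration. Azar & Vainstein (2019) reach $\Theta(\sqrt{\log\mu})$ by combining shared and dedicated machines. We build on that combination, and our lower bounds refine their increasing bursts. Buchbinder et al. (2021) obtain bounds of the form $O(V+\sqrt{VS\log\mu})$ when the average load is known. Our accounting for Next-Fit is standard; see their paper and Kamali & López-Ortiz (2015).

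**Noisy predictions.** The model and Assumption 1 are due to Barbalho et al. (2023). Liu & Tang (2022; 2024) consider a maximum multiplicative error $\eta$, a special case of Assumption 1 with $\alpha=\beta=\eta$. Their 2024 paper is the closest earlier work. It proves the deterministic bound $\Theta(\min\{\max\{\eta\sqrt{\log\mu},\eta^2\},\mu\})$. Their algorithms remain $O(\mu)$-competitive under arbitrarily large errors, which we do not claim for ours.

**Allocation in practice.** Filling spare capacity with short VMs is a heuristic used in the Lifetime Alignment algorithm of Barbalho et al. (2023) and in LAVA (Ling et al., 2025). Hosting uses this idea with the shares (2), which make it asymptotically optimal. Lee & Tang (2026) compare many earlier algorithms on cloud traces.

## 5 Conclusion

For known $\alpha$ and $\alpha\beta=o(\ln\mu/(\ln\ln\mu)^2)$, we determined the optimal deterministic and randomized ratios up to a factor $1+o(1)$. The result is asymptotic, and our constants $C_\delta$ are far too large for practical use. We have not determined the leading constants for larger errors or for unknown $\alpha$.

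## A Proof of Theorem 1

In the appendices, VMs are called *jobs*, and $|Z|$ is the measure of a set of times $Z$.

**Lemma 1.** *Suppose that Next-Fit with capacity $\eta$ receives jobs of size at most $\eta$ and padded lifetime at least $\ell$, with padded volume $V'$. Then it retires at most $2V'/(\eta\ell)$ machines.*

*Proof.* At a retirement, the new job and the jobs placed on the retired machine have total size above $\eta$. Each job is counted at most twice, and the total size is at most $V'/\ell$. □

**Lemma 2.** *If padded lifetimes differ by a factor of at most $2^k$, with $k\ge1$, then Algorithm 1 costs $O(V+\sqrt{kVS}+S\log(k+1))$ in every scenario.*

*Proof.* Fix a group with $2^r$ classes and padded volume $V'$. By Lemma 1, machines cost at most $4V'$ in total after retirement. The root's current machine costs at most $S$.

Suppose that job $j$ reaches height $g<r$. It did not fit at the parent. So $j$ and the earlier jobs of its class running at time $a_j$ have total size above $2^{-g-1}$. Each such job $i$ satisfies $I_j\subseteq[a_i,a_i+3p_i)$. By Markov's inequality, the intervals $I_j$ of all such $j$ in one class cover measure at most $6\cdot2^g$ times the padded volume of that class.

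The current machines at height $g$ therefore cost at most
$$\min\{2^{r-g}S,\ 6\cdot2^gV'\}.$$
Summing the two geometric series over $g$ gives $O(\sqrt{2^rV'S})$. Only $O(\log(k+1))$ groups receive jobs, and together they have $O(k)$ classes. Cauchy–Schwarz finishes the proof. □

Take $k=1+\log_2(\kappa\mu)$. By (1) and Jensen's inequality, the ratio is $O(\kappa+\sqrt{\kappa k})$. Since $\sqrt{\kappa\log\kappa}=O(\kappa)$, Theorem 1 follows.

## B Proof of Theorem 2

We write $O_\varepsilon$ when the hidden constant depends on $\varepsilon$. All other hidden constants are absolute.

### B.1 One window

The first lemma weighs the time occupied by residents against the space occupied by guests.

**Lemma 3.** *Run Split$(c,U)$ on a fixed sequence with padded lifetimes in $[\ell,R\ell)$ and padded volume $V'$.*

*(a) The union $Z$ of the residents' intervals $I_j$ satisfies $c\,\mathbb E|Z|\le(1+O(\varepsilon))\gamma\Delta V'$.*

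*(b) For any time $t$, the total size $X$ of the guests with $t\in I_j$ satisfies $X\le h\varepsilon c$ and $\mathbb EX\le c$.*

*Proof.* Put $\theta=\varepsilon c$.

(a) If $j$ passes (R1), every point of $I_j$ is covered by intervals $[a_i,d_i+p_i/\varepsilon)$ whose jobs have total size at least $\theta$. Such points have measure at most $(1+1/\varepsilon)V'/\theta=O(\varepsilon)\Delta V'/c$.

By induction, $[a_j,y_j)\subseteq\bigcup_{i\le j}[y_i-UBs_ip_i,\,y_i)$. So the jobs passing (R2) cover measure at most $UBV'$. Now use $\mathbb EU=1$ and $B=(1+O(\varepsilon))\gamma\Delta/c$.

(b) Let $A$ be the set of jobs that have $t\in I_j$ and fail (R1). This set does not depend on $U$, and it contains every guest counted in $X$.

For $0\le k<h$, consider the jobs of $A$ with padded lifetime in $[2^k\ell,2^{k+1}\ell)$. Let $j$ be the last of them. Each such job $i$ has
$$d_i+p_i/\varepsilon>t+2p_i>t+p_j\ge d_j.$$
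Since $j$ fails (R1), their total size is below $\theta$. Hence $A$ has size at most $h\theta$, which is the first claim, and padded volume at most $2\theta R\ell$.

If $A$ has size below $\theta$, we are done. Otherwise, let $i^*$ be the first job at which the cumulative size in $A$ reaches $\theta$. Put $\tau=t-a_{i^*}$ and $A'=\{j\in A:j\ge i^*\}$. Every $i\in A$ with $i\le i^*$ has $p_i>\tau$, and so $d_i+p_i/\varepsilon>t+\tau/\varepsilon$. Every $j\in A'$ fails (R1), so it must have $d_j>t+\tau/\varepsilon$. In particular, $\tau<\varepsilon p_j$.

For $j\in A'$, let $V_j=\sum_{i\in A',\,i\le j}s_ip_i$. If $j$ is a guest, then
$$a_{i^*}+UBV_j\le y_j<d_j\le a_{i^*}+\tau+p_j\le a_{i^*}+(1+\varepsilon)p_j.$$
In both versions, $\Pr(U<x)\le\gamma x$ for all $x\ge0$. Therefore
$$s_j\Pr(j\text{ is a guest})\le\frac{\gamma(1+\varepsilon)}{B}\cdot\frac{s_jp_j}{V_j}.$$

The jobs in $A\setminus A'$ have total size below $\theta$. The jobs in $A'$ with $V_j\le\theta\ell$ have total size at most $\theta$. Among the other jobs, the first term $s_jp_j/V_j$ is at most 1, and each later term is at most the increase in $\ln V_j$. These terms sum to at most $1+\ln(2R)\le\Delta+2$. Thus
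$$\mathbb EX\le2\theta+\frac{\gamma(1+\varepsilon)(\Delta+2)}{B}=c.\qquad\square$$

### B.2 The guests fit

Fix a segment with $M$ windows.

**Lemma 4.** *The list of hosts never runs out. The host of $w$ is either $H_0$ or some $H_v$ with $v\ge w+G$ and $z_v=1$. The share and host of $w$ depend only on $(z_v)_{v\ge w+G}$.*

*Proof.* Extend the list by dummy entries, and suppose that $w$ is assigned to position $r+1$ with $r\ge1$. Shares are at most $\varepsilon$, so each earlier position received more than $1-3\varepsilon$. Since $\sum_{u\ge1}\varphi(u)\le1$,
$$(1-3\varepsilon)r<\sum_{u\ge w}c_u\le\bar c+(1-3\varepsilon)\sum_{v\ge w+G}z_v.$$
As $\bar c\le1-3\varepsilon$ and $r$ is an integer, $r\le\sum_{v\ge w+G}z_v$. This proves the first two claims. The third follows because the position of $w$ depends only on the shares $c_u$ with $u\ge w$. □

The share and host of a window are thus constant within each of its epochs. Here a host is identified by its name $H_v$, even when Next-Fit replaces the physical machine.

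Rejections and actual departures affect neither the labels nor the $z_v$. By downward induction on $w$, the labels in window $w$ depend only on $U_w,\dots,U_M$. The pauses, epochs, shares and hosts of $w$ depend only on $U_{>w}=(U_{w+1},\dots,U_M)$. We may therefore apply Lemma 3 to each epoch of $w$ after conditioning on $U_{>w}$.

**Lemma 5.** *The deterministic version rejects no job. The randomized version rejects each job with probability at most $1/M$.*

*Proof.* Fix a job $j$ and let $t=a_j$. For each window $u$, let $A_u$ be the set of its jobs $i\le j$ that were passed to Split and have $t\in I_i$.

Let $i\in A_u$ and $i'\in A_{u'}$, where $u\le u'$. We claim that no $z_v$ with $v\ge u'+G$ switches between these two arrivals. Both arrivals lie in $(t-\ell_{u'+1},t]$. Such a switch would pause both windows beyond time $t$, so the later job would not have been passed to Split.

Taking $u=u'$ shows that each nonempty $A_u$ lies in one epoch. Let $c_u^*$ be the share of that epoch. For a host $H$, let $\mathcal W_H$ be the set of windows $u$ with $A_u\ne\emptyset$ whose epoch has host $H$.

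Let $u$ be the lowest window in $\mathcal W_H$, and consider the arrival of a job of $A_u$. By the claim, at that moment every $u'\in\mathcal W_H$ has host $H$ and share $c^*_{u'}$. Hence
$$\sum_{u\in\mathcal W_H}c_u^*\le1-2\varepsilon.\tag{3}$$

Let $X_u$ be the total size of the guests in $A_u$. If $j$ is rejected, then $\sum_{u\in\mathcal W_H}X_u>1-\varepsilon$ for some $H$. In the deterministic version, Lemma 3(b) gives $X_u\le c_u^*$, so this contradicts (3).

In the randomized version, put $x=h\varepsilon\bar c=\varepsilon^2/(5\ln(M+1))$. Given $U_{>u}$, the event $u\in\mathcal W_H$ and the value $c_u^*$ are determined. On this event, Lemma 3(b) gives $X_u\le x$ and $\mathbb E[X_u\mid U_{>u}]\le c_u^*$. By convexity,
$$\mathbb E[e^{\varepsilon X_u/x}\mid U_{>u}]\le e^{(e^\varepsilon-1)c_u^*/x}.$$
Integrating out $U_1,U_2,\dots$ in this order yields
$$\mathbb E\exp\Big(\frac1x\sum_{u\in\mathcal W_H}\big(\varepsilon X_u-(e^\varepsilon-1)c_u^*\big)\Big)\le1.$$

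Suppose that $\sum_{u\in\mathcal W_H}X_u>1-\varepsilon$. By (3) and $e^\varepsilon-1\le\varepsilon+0.6\varepsilon^2$, the exponent is then at least $0.4\varepsilon^2/x=2\ln(M+1)$. This has probability at most $(M+1)^{-2}$. A union bound over the $M+1$ hosts finishes the proof. □

### B.3 Few machines are active

Let $K=\sum_wz_w$ and $F=\sum_wz_wc_w$. The next lemma is the quadratic growth described in §2.2. It uses the classical expression of the triangular (Fejér) weights as a sum of squares.

**Lemma 6.** *At every moment, $K\le(1+O(\varepsilon))\sqrt{MF}+4G/\varepsilon+F/\bar c$.*

*Proof.* At most $F/\bar c$ windows have $z_w=1$ and $c_w=\bar c$. Let $x_w$ indicate that $z_w=1$ and $c_w<\bar c$, and put $K'=\sum_wx_w$.

Let $J$ range over the $M+W-1$ sets of $W$ consecutive integers that meet $\{1,\dots,M\}$. By Cauchy–Schwarz,
$$\sum_{v,w}x_vx_w(W-|v-w|)^+=\sum_J\Big(\sum_{w\in J}x_w\Big)^2\ge\frac{(WK')^2}{M+W-1}.$$
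Pairs with $|v-w|<G$ contribute at most $2GWK'$ to the left side. By (2),
$$\frac{F}{1-3\varepsilon}\ge\sum_{v\ge w+G}x_vx_w\varphi(v-w)\ge\frac{K'^2}{(1+\varepsilon)M}-\frac{2GK'}{\varepsilon M}.$$
So $K'^2\le(1+O(\varepsilon))MF+(4G/\varepsilon)K'$. Finally, $K'^2\le a+bK'$ implies $K'\le\sqrt a+b$. □

**Lemma 7.** *Fix the lifetimes. A segment with $M$ windows and padded volume $V'$ has expected cost at most*
$$(1+O(\varepsilon))\sqrt{\gamma\Delta MV'S}+O_\varepsilon\big(V'/\bar c+S\ln(M+1)\big).$$

*Proof.* We first dispose of three minor costs.

- Jobs larger than $\varepsilon$ cost at most $V'/\varepsilon$.
- A retired machine of window $w$ empties within time $\ell_{w+1}$, because its guests come from lower windows. By Lemma 1, machines cost at most $2RV'/\varepsilon$ in total after retirement.
- By Lemma 5, rejected jobs have expected padded volume at most $V'/M$. By Lemma 2 with $k=hM$ and Jensen's inequality, their expected cost is $O_\varepsilon(V'+S\ln(M+1))$.

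It remains to pay for the current machines $H_0,\dots,H_M$. For an epoch $E$ of any window, let $c_E$ be its share and $Z_E$ the union of its residents' intervals. Put $Q=\sum_Ec_E|Z_E|$. Lemma 3(a) gives
$$\mathbb EQ\le(1+O(\varepsilon))\gamma\Delta V'.\tag{4}$$

For every switch of any $z_v$, at time $t$, take the interval $[t,t+2\ell_{v-G+1})$. Let $P$ be the union of these intervals. Each period with $z_v=1$ lasts at least $\ell_v$ and accounts for two switches. Since $c_E\ge\bar c/M$ and $R^{1-G}\le M^{-2}$,
$$M|P|\le4MR^{1-G}\sum_E|Z_E|\le4Q/\bar c.\tag{5}$$

Consider a time $t\notin P$, after all events at $t$ have been processed. We make two observations.

First, for $w\ge1$, machine $H_w$ can be active only if $z_w=1$. A running resident forces $z_w=1$. A job placed during a pause runs entirely within $P$. A guest on $H_w$ arrived while $z_w=1$ and lives for less than $\ell_{w-G+1}$. So if $z_w$ had switched since its arrival, we would have $t\in P$.

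Second, every resident $i$ of window $w$ with $t\in I_i$ arrived in the current epoch of $w$. Otherwise some $z_v$ with $v\ge w+G$ switched in the last $\ell_{w+1}$ time units, and again $t\in P$. It follows that $\int_{t\notin P}F\,dt\le Q$.

Machines are active only within the span. Integrate Lemma 6 over the part of the span outside $P$, and apply Cauchy–Schwarz. The current machines cost at most
$$S+M|P|+(1+O(\varepsilon))\sqrt{MQS}+4GS/\varepsilon+Q/\bar c.$$
Now use (4), (5) and Jensen's inequality. □

### B.4 Adding up the segments

Let $\lambda=2+\ln(\kappa\mu)$. By (1), the occupied windows lie in a range of $M_0\le\lambda/\Delta+2$ consecutive indices that contains zero. This range meets $O(M_0^{1/4})$ segments. Their sizes $M_i$ sum to at most $M_0+O(M_0^{3/4})$. Hence
$$\Delta\sum_iM_i\le(1+\varepsilon)\lambda+O_\varepsilon(1).$$

The terms $O_\varepsilon(S\ln(M_i+1))$ of Lemma 7 sum to $O_\varepsilon(\lambda^{1/4}\ln\lambda)S$, which is at most $(\varepsilon\sqrt\lambda+O_\varepsilon(1))S$. Also $1/\bar c=O_\varepsilon(\Lambda)$, where $\Lambda=1$ in the deterministic version and $\Lambda=\ln\lambda$ in the randomized version.

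Sum Lemma 7 over the segments using Cauchy–Schwarz. Then average over the lifetimes, using Jensen's inequality and (1). The competitive ratio is at most
$$(1+O(\varepsilon))\sqrt{\gamma\kappa\lambda}+O_\varepsilon(\kappa\Lambda).$$
We have $\sqrt{\kappa\lambda}\le\sqrt{\kappa\ln\mu}+O(\kappa)$ and $\lambda\le\ln(16\kappa\mu)$. Choosing $\varepsilon$ small in terms of $\delta$ proves Theorem 2.

## C Proof of Theorem 3

### C.1 Common setup

We specify each job by its padded lifetime $p_j$, and set $\hat\ell_j=p_j/\alpha$. A job is designated either *long*, with $L_j=p_j$, or *short*, with $L_j=p_j/\kappa$. Every fixed choice of designations satisfies Assumption 1. All lifetimes will lie in $[1,\mu]$.

Fix $\varepsilon\in(0,1/10]$, and let $n=\ln\mu$ and $T=\lceil\mu/\varepsilon\rceil$. In §C.2 and §C.3, jobs arrive in bursts, at most one at each time $t=0,\dots,T-1$.

Let $K_t$ count the algorithm's machines that are active at time $t$ before the burst. Call these machines *old*, and all others *new*. Old machines were active throughout $[t-1,t)$, so
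$$\mathrm{cost}\ge\sum_tK_t.\tag{6}$$

Time $t$ is *light* if the short jobs of earlier bursts that are running at $t$ have total size at most $1-2\varepsilon$. Bursts are released only at light times.

Suppose that the long jobs of the whole instance have total size at most $\varepsilon$. Then one offline *main machine* can hold all long jobs, together with short jobs of total size up to $\varepsilon$ from each burst. Indeed, just after a burst its load is at most $\varepsilon+(1-2\varepsilon)+\varepsilon$. This machine costs at most $T+\mu\le(1+\varepsilon)T$.

### C.2 Randomized algorithms

We use Yao's principle. It suffices to give a distribution of instances on which $\mathbb E\,\mathrm{cost}/\mathbb E\,\mathrm{OPT}$ is large for every deterministic algorithm. Averaging then yields, for each randomized algorithm, one hard instance with fixed lifetimes.

Assume that $\kappa/n$ is sufficiently small in terms of $\varepsilon$. Since $\kappa\ge1$, this also makes $n$ large.

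**The instance.** Let $r_i=(\kappa/\varepsilon)(1+\varepsilon)^{i-1}$, and let $N$ be the largest index with $r_N\le\mu$. Then $N=(1+O(\varepsilon))n/\varepsilon$. Define $m,q>0$ by
$$m=\frac{\varepsilon(1-\varepsilon)}{1+\varepsilon}\,q,\qquad qmN\big(\tfrac12+\varepsilon\big)=(1-3\varepsilon)\kappa.\tag{7}$$
Thus $m=(1+O(\varepsilon))\varepsilon\sqrt{2\kappa/n}$, and both $m$ and $q$ are as small as we wish.

*Stage $i$* consists of $J$ jobs of size $m/J$, with padded lifetimes
$$r_i\big(\varepsilon+(1-\varepsilon)l/J\big),\qquad l=1,\dots,J.$$
Draw independent variables $X_t\in\{0,\dots,N\}$ with $\Pr(X_t\ge i)=q/r_i$ for $1\le i\le N$. If $t$ is light, release stages $1,\dots,X_t$ in this order. Each job is independently long with probability $\xi$.

Choose $\xi>0$ so small that the long jobs exceed total size $\varepsilon$ with probability at most $1/(TN\mu)$. By Markov's inequality, one choice works for every $J$. Then choose $J_0$ with $(1-\xi)^{J_0}\le\varepsilon$, and an integer $J\ge J_0/\varepsilon$.

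**Lemma 8.** *Each time is light with probability at least $1-\varepsilon$, and $\mathbb E\mathrm{OPT}\le(1+3\varepsilon)T$.*

*Proof.* The short load at time $t$ can only grow if we release every earlier burst and make every job short. It then becomes a sum of independent terms $g_\tau$, where $g_\tau$ comes from the burst at time $t-\tau$ and $\tau\ge1$.

The average padded lifetime in stage $i$ is at most $(\frac12+\varepsilon)r_i$. By (7),
$$\sum_\tau\mathbb Eg_\tau\le\sum_i\frac q{r_i}\cdot\frac{m(\frac12+\varepsilon)r_i}{\kappa}=1-3\varepsilon.$$
Moreover, $g_\tau\le m\sum_i\mathbf 1(X_{t-\tau}\ge i)\,\mathbf 1(r_i>\kappa\tau)$. Since $qmN\le2\kappa$,
$$\sum_\tau\mathbb Eg_\tau^2\le2m^2\sum_{i'\le i}\frac q{r_i}\cdot\frac{r_{i'}}\kappa\le\frac{4m^2qN}{\varepsilon\kappa}\le\frac{8m}\varepsilon.$$
By Chebyshev's inequality, $t$ fails to be light with probability at most $8m/\varepsilon^3\le\varepsilon$.

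For OPT, let $k=\lfloor\varepsilon/m\rfloor$. Put the last $k$ stages of each burst on the main machine, along with all long jobs. Give the short jobs of every other stage a machine of their own. For each $t$, these extra machines have expected cost at most
$$\sum_i\frac{r_i}\kappa\Pr(X_t\ge i+k)\le\frac{qN}{\kappa}(1+\varepsilon)^{-k}\le\frac2m(1+\varepsilon)^{-k}\le\varepsilon,$$
where the last step holds for small $m$.

If the long jobs exceed size $\varepsilon$, use one machine per stage instead, at cost at most $TN\mu$. This case adds at most $1\le\varepsilon T$ to the expectation. □

**Lemma 9.** *Every deterministic algorithm has $\mathbb E\,\mathrm{cost}\ge\frac12(1-\varepsilon)^2mNT$.*

*Proof.* Let $C_t$ be the largest lifetime of a job placed on a new machine at time $t$, or zero if there is none. These lifetimes occupy disjoint pieces of machine time. So $\mathrm{cost}\ge\sum_tC_t$.

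Condition on everything drawn before a light time $t$. Consider how the algorithm would place all $N$ stages. Its placement of a shorter burst is a prefix of this placement, and does not depend on which jobs of the burst are long.

Among the jobs of stages $1,\dots,i$ placed on new machines, let $Y_i$ be the $J_0$-th largest padded lifetime. Set $Y_i=0$ if there are fewer than $J_0$ such jobs. At least $J(1-Y_i/r_i)$ jobs of stage $i$ have padded lifetime above $Y_i$. Fewer than $J_0\le\varepsilon J$ of them are on new machines. The old machines have total capacity $K_t$, so
$$m\sum_{i=1}^N\big(1-\varepsilon-Y_i/r_i\big)\le K_t.$$

Given $X_t=i$, the choice of $J_0$ makes $C_t\ge Y_i$ with probability at least $1-\varepsilon$. Also $\Pr(X_t=i)\ge q\varepsilon/((1+\varepsilon)r_i)$. By (7), the conditional expectation of $C_t$ is at least
$$m\sum_iY_i/r_i\ge(1-\varepsilon)mN-K_t.$$
Sum over $t$, and use Lemma 8 and (6). This gives $\mathbb E\,\mathrm{cost}\ge(1-\varepsilon)^2mNT-\mathbb E\,\mathrm{cost}$. □

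Since $mN/2=(1+O(\varepsilon))\sqrt{\kappa n/2}$, Lemmas 8 and 9 prove part 1.

### C.3 Deterministic algorithms

Now let $n\to\infty$ with $\kappa=o(n/\ln^2n)$. Put
$$\rho=\sqrt{\kappa/n},\qquad K^*=\lfloor(1-4\varepsilon)\sqrt{\kappa n}\rfloor,\qquad s=\varepsilon/T.$$
Note that $\sqrt{\kappa n}=\rho n=\kappa/\rho$, that $s\le\rho=o(1)$, and that $K^*\ln n=o(n)$.

**The instance.** The *ladder* has one job of size $s$ for each padded lifetime $n^3e^{is/\rho}\le\mu$, where $i=0,1,\dots$. For a burst $b$, let $t_b$ be its release time and $r_b$ the padded lifetime of its last job. The burst is *alive* at the integer times in $(t_b,t_b+r_b)$. Call this set of times $T_b$.

At every light time $t$ with $K_t<K^*$, release a burst as follows.

1. Go up the ladder, omitting padded lifetimes within a factor $n^4$ of $r_b$ for any alive burst $b$.
2. Stop as soon as the algorithm uses a new machine.
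3. Make the last job long and all other jobs short.

The algorithm cannot observe the designations during the burst, so this defines a fixed instance.

The long jobs of alive bursts occupy distinct machines, since each was placed on a new machine. Fewer than $K^*$ bursts are therefore alive at a release. The jobs not omitted have total size at least
$$\rho(n-3\ln n)-9\rho K^*\ln n=(1-o(1))\rho n>K^*.$$
They cannot all fit on old machines, so the burst does stop.

The construction has two further properties. If $T_b$ and $T_{b'}$ intersect for $b\ne b'$, then $r_b$ and $r_{b'}$ differ by a factor of at least $n^4$. Also, at most $K^*$ bursts are alive at any time. Since $T_b$ has at least $r_b-1$ elements, all below $T+\mu$, this gives
$$\sum_br_b\le2K^*T.\tag{8}$$

**Lemma 10.** *All but $o(T)$ of the times $0,\dots,T-1$ are light.*

*Proof.* For $t\in T_b$, let $g_b(t)$ be the size of the short jobs of $b$ running at $t$. This function is nonincreasing, and
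$$g_b(t_b+\tau)\le\rho\Big(\ln\frac{r_b}{\kappa\tau}\Big)^+\le n.$$
Comparing sums with integrals gives $\sum_tg_b(t)\le\rho r_b/\kappa$ and $\sum_tg_b(t)^2\le2\rho^2r_b/\kappa$.

The average $\bar g_b$ of $g_b$ over $T_b$ is thus at most $(1+o(1))\rho/\kappa$. At any time, the averages of the alive bursts sum to at most $1-3\varepsilon$. Let $f_b=g_b-\bar g_b$ on $T_b$, and $f_b=0$ at all other integers. If $t$ is not light, then $\sum_bf_b(t)>\varepsilon$. It therefore suffices to prove
$$\sum_t\Big(\sum_bf_b(t)\Big)^2=o(T).$$

By (8), the diagonal terms sum to at most $4\rho^2K^*T/\kappa\le4\rho T$.

For the cross terms, fix $b$ and consider a burst $b'$ with $r_{b'}\le r_b/n^4$. We have $\sum_tf_{b'}(t)=0$ and $\sum_t|f_{b'}(t)|\le2r_{b'}$. Hence
$$\Big|\sum_tf_b(t)f_{b'}(t)\Big|\le\frac{2r_b}{n^4}\Big(\max_{T_{b'}}f_b-\min_{T_{b'}}f_b\Big).$$
The total variation of $f_b$ is at most $2n$. The sets $T_{b'}$ are integer intervals, and each time lies in at most $K^*\le n$ of them. So the differences in parentheses sum to at most $2n^2$ over all $b'$.

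All cross terms, counted in both orders, therefore total at most $8\sum_br_b/n^2\le16T/n$. □

Since $r_b\ge n^3$, inequality (8) shows that there are only $o(T)$ bursts. At every light time without a burst, $K_t\ge K^*$. Lemma 10 and (6) give
$$\mathrm{cost}\ge(1-o(1))K^*T.$$

It remains to bound OPT. The long jobs have total size at most $Ts=\varepsilon$. From burst $b$, put on the main machine the short jobs with padded lifetime at least $r_be^{-\varepsilon/\rho}$. These have size at most $\varepsilon$.

Group the remaining jobs of $b$ into consecutive lifetime ranges of ratio $e$. Each group has size at most $\rho+s\le1$ and gets its own machine. By (8), these machines cost at most
$$\sum_b\frac{2r_b}\kappa e^{-\varepsilon/\rho}\le\frac{4T}\rho e^{-\varepsilon/\rho}=o(T).$$
Thus $\mathrm{OPT}\le(1+\varepsilon+o(1))T$. Since $\varepsilon$ was arbitrary, part 2 follows.

### C.4 Large errors

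We use a standard construction (Li et al., 2014; Barbalho et al., 2023, Theorem 2). Let $k=\lfloor\kappa\rfloor$. At time zero, release $k^2$ jobs of size $1/k$ and padded lifetime $\kappa$. Each is independently long with probability $1/k$.

A machine that receives $r\le k$ jobs holds a long one with probability $1-(1-1/k)^r\ge r/(2k)$. Every algorithm therefore has expected cost at least $\kappa k/2$. Packing long and short jobs separately gives $\mathbb E\mathrm{OPT}\le k+2\kappa\le3\kappa$. By Yao's principle, the ratio is at least $k/6=\Omega(\kappa)$.

If $\kappa>c_{1/2}\ln\mu$, this is already $\Omega(\kappa+\sqrt{\kappa\log\mu})$. Otherwise, part 1 with $\delta=\frac12$ supplies the second term. This proves part 3. □
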